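# Switching Bounds for Minimax Linear Regulators of Positive Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** On a finite horizon, the minimax linear regulator of a positive system is a bang-bang feedback. We ask how often it has to switch. Let $n$ be the number of states and $k$ the total number of state-bounded control and disturbance channels. For acyclic networks, the optimal gains can be chosen constant on each of at most $(n/k+4)^k$ intervals, whatever the horizon. For $n>4k$, there are acyclic networks in which one actuator must switch at least $(n/k-4)^k$ times. For arbitrary networks we prove the bound $\lceil 20kLT\rceil(3n)^k$, where $T$ is the horizon and $L$ is a Lipschitz constant of the Hamilton–Jacobi–Isaacs equation. This bound holds for every continuous piecewise affine system with $k$ switching hyperplanes. For fixed $k$, its exponent cannot be lowered, even when $LT$ is arbitrarily small.

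We also show that a line-shaped water network with uniform dissipation and upstream-bounded flows needs at most $n(n-1)$ switches.

## 1. Introduction

### 1.1 Motivation

The effort needed to implement a bang-bang law depends on its number of switches. In linear time-optimal control with $n$ states and real eigenvalues, Feldbaum's theorem says that each input needs at most $n$ intervals of constancy [4, Ch. III]. With complex eigenvalues, the count can grow linearly with the horizon [5]. Both facts rest on the linearity of the adjoint equation.

The minimax Linear Regulator (LR) of Gurpegui, Jeeninga, Tegling and Rantzer [1], which builds on [2] and is closely related to [3], is also bang-bang on a finite horizon. Its Hamilton–Jacobi–Isaacs (HJI) equation is an ordinary differential equation with one absolute value per channel. A switch in one channel therefore alters the switching functions of the others. The switching is discussed in [1], but the switches are not counted.

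Finiteness is known in related settings. Miller [6] proved it for continuous-time Markov decision processes, and Rabe and Schewe [7] for Markov games. The decision procedure of Majumdar, Salamati and Soudjani [8] finds the unknown number of switches by enumeration. Fearnley et al. [9] bound the number of pieces of approximate solutions.

For continuous piecewise affine systems, the absence of chattering and the existence of uniform bounds are due to Sussmann [10], Camlibel, Pang and Shen [11], and Shen [12]. The last of these is the closest result to ours. It bounds the switches over families satisfying uniformity conditions on their parameters and polyhedral subdivisions. To our knowledge, none of these works determines how the count grows with the dimension.

This paper proves the following.

- **C1.** Acyclic networks need at most $(n/k+4)^k$ intervals, independently of the horizon and of the size of the coefficients (Theorem 2).
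- **C2.** For $n>4k$, some stable acyclic networks need at least $(n/k-4)^k$ switches (Theorem 3). For fixed $k$, the acyclic worst case is thus asymptotic to $(n/k)^k$, including the constant.
- **C3.** Arbitrary networks need at most $\lceil20kLT\rceil(3n)^k$ intervals. The same holds for every $L$-Lipschitz piecewise affine system with $k$ switching hyperplanes, with no condition on their position (Theorem 6).
- **C4.** For fixed $k$, $L$ and $T$, the order $n^k$ in C3 is attained up to a power of $\log n$ (Theorem 8).
- **C5.** A river with uniform dissipation, whose controls and leaks are bounded by the upstream volume, needs at most $n(n-1)$ switches (Proposition 9).

The proof of C3 combines a block version of Pólya's factorization [13] with the Rolle theorem for curves of Khovanskii and Yakovenko [14]. The lower bounds multiply oscillations layer by layer, an idea familiar from deep rectifier networks [15].

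### 1.2 Problem Setup

Following [1], consider the problem

$$
\begin{aligned}
&\inf_\mu\ \sup_v\ \int_0^T\big[s^\top x+r^\top u-\delta^\top v\big]\,d\tau\\
&\text{subject to}\quad \dot x=Ax+Bu+Hv,\quad x(0)=x_0\in\mathbb R^n_+,\\
&\phantom{\text{subject to}}\quad u(\tau)=\mu(\tau,x(\tau)),\quad |u|\le Ex,\quad |v|\le Gx .
\end{aligned}\tag{1}
$$

Here $u\in\mathbb R^m$ and $v\in\mathbb R^c$, with $m\ge1$ and $c\ge0$, and we put $k=m+c$. The matrices $E$ and $G$ are nonnegative and have no zero rows. As in [1], assume

$$
A-|B|E-|H|G\ \text{ is Metzler},\qquad s\ge E^\top|r|-G^\top|\delta| .\tag{2}
$$

The unconstrained nonnegative disturbance of [1] is omitted because it does not enter the HJI equation. In terms of the time-to-go $t=T-\tau$, that equation is

$$
\dot p=s+A^\top p-E^\top|g_u|+G^\top|g_v|,\qquad p(0)=0,\tag{3}
$$

where $g_u=r+B^\top p$ and $g_v=H^\top p-\delta$. We call the entries $g_1,\dots,g_k$ of $(g_u,g_v)$ the *gradients*, and write $g_i=\rho_i+b_i^\top p$.

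A function *keeps its sign* on an interval if it is nonnegative throughout or nonpositive throughout. The quantity studied here is

$$
N=\text{the least number of intervals into which }[0,T]\text{ splits so that every gradient keeps its sign on each.}
$$

To interpret $N$, differentiate $p(T-\tau)^\top x(\tau)$ as in [1]. This shows that the cost of any admissible trajectory equals

$$
p(T)^\top x_0+\int_0^T\big(g_u^\top u+|g_u|^\top Ex\big)d\tau+\int_0^T\big(g_v^\top v-|g_v|^\top Gx\big)d\tau ,\tag{4}
$$

with the gradients evaluated at $T-\tau$. The first integrand is nonnegative and the second is nonpositive. Hence

$$
u=-\operatorname{diag}(\operatorname{sign}g_u)Ex,\qquad v=\operatorname{diag}(\operatorname{sign}g_v)Gx
$$

is a saddle point, where $\operatorname{sign}0$ may be any number in $[-1,1]$. Its gains can be chosen with $N-1$ switching instants.

Conversely, let $x_0>0$, so that $x$ stays strictly positive by (2). Against this disturbance, (4) forces every optimal controller to apply $u_i=-\operatorname{sign}(g_i)E_ix\ne0$ almost everywhere on $\{g_i\neq0\}$. The corresponding statement holds for the disturbance. Thus no sign change of a gradient can be avoided by choosing another optimal policy.

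### 1.3 Notation and Preliminaries

Absolute values and inequalities are entrywise. Unless stated otherwise, $\|\cdot\|$ is the Euclidean norm or its induced norm. The angle between nonzero vectors is $\angle(\cdot,\cdot)\in[0,\pi]$. A function *changes sign $M$ times* if it has strictly alternating signs at $M+1$ increasing instants. The network is *acyclic* if $A$ is upper triangular after a reordering of the states.

The following form of Rolle's theorem is used twice.

**Lemma 1.** *Let $g$ be absolutely continuous on a compact interval $J$, with $\dot g=a(t)g+h(t)$ and $a$ bounded and measurable. Suppose $J$ splits into $M$ intervals on each of which $h$ keeps its sign. Then $M$ cuts suffice to split $J$ into intervals on which $g$ keeps its sign.*

*Proof.* The function $g\exp(-\int a)$ is monotone on each of the $M$ closed intervals, so its zero set in each is connected. Cut at one point of each nonempty zero set. If $g(t_1)g(t_2)<0$, one of these zero sets lies entirely between $t_1$ and $t_2$, and hence so does a cut. ∎

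## 2. Acyclic Networks

Every closed-loop matrix of an acyclic network has real eigenvalues. This is therefore the natural setting for a counterpart of Feldbaum's theorem.

### 2.1 Upper Bound

**Theorem 2.** *Consider problem (1) with $n$ states and $k=m+c$ channels. Suppose that (2) holds and that the network is acyclic. Then, for every $T>0$,*

$$
N\le\Big(\frac nk+4\Big)^k .
$$

**Remark 1.** Applying Feldbaum's argument separately between consecutive switches would cost a factor of order $n$ per channel. The proof improves this to $n/k$ by counting zeros jointly over all intervals with the same sign pattern.

*Proof.* Let $A$ be upper triangular. The *level* of channel $i$ is the largest index in the support of $b_i$. Channels with $b_i=0$ have constant gradients; they get level $0$ and are otherwise ignored. Let $k_j$ be the number of channels of level $j$.

By (2), the matrix $|B|E+|H|G$ is also upper triangular. The equation for $p_j$ therefore involves only $p_1,\dots,p_j$ and channels of level at most $j$.

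We build successively finer partitions $\mathcal P_0=\{[0,T]\},\mathcal P_1,\dots,\mathcal P_n$. Each $J\in\mathcal P_j$ carries a *label* $\sigma$, which assigns to every channel of level $1,\dots,j$ a sign $\sigma_i=\pm1$ with $\sigma_ig_i\ge0$ on $J$. The label extends that of the parent interval in $\mathcal P_{j-1}$. On $J$, the vector $(p_1,\dots,p_j)$ solves a triangular affine system determined by $\sigma$.

If $\psi$ is an affine function of $p_1,\dots,p_j$, then $\psi(p(t))$ is analytic on $J$. Let $z(\psi,J)$ be its number of distinct interior zeros, with $z=0$ if it vanishes identically. Put

$$
I_j=\#\mathcal P_j,\qquad Z_j=\sum_\sigma\ \sup_\psi\sum_{J\in\mathcal P_j\text{ with label }\sigma}z(\psi,J).
$$

Then $I_0=1$ and $Z_0=0$. We show that the partitions can be chosen with

$$
I_j\le(1+k_j)I_{j-1}+k_j2^{k_j-1}Z_{j-1},\tag{5}
$$

$$
Z_j\le I_j+2^{k_j}Z_{j-1}.\tag{6}
$$

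*Proof of (5).* Fix a channel $i$ of level $j$ and an interval $J'\in\mathcal P_{j-1}$. Use $g_i$ as a coordinate in place of $p_j$. On $J'$ we have $\dot g_i=\Theta(p_1,\dots,p_{j-1},g_i)$, where $\Theta$ is an affine function plus a linear combination of the $k_j$ absolute values of level $j$. The function $\Theta$ depends only on $i$ and the label of $J'$. Since it is Lipschitz,

$$
\dot g_i=a(t)g_i+h(t),\qquad h=\Theta(p_1,\dots,p_{j-1},0),
$$

with $a$ bounded and measurable.

At most $k_j-1$ absolute values remain in $h$. So $h$ is continuous and equals, at each instant, one of $2^{k_j-1}$ affine functions $\psi_\alpha$ of $p_1,\dots,p_{j-1}$. These functions depend only on $i$ and the label.

Remove from the interior of $J'$ the isolated zeros of the $\psi_\alpha$. On each remaining open interval, every $\psi_\alpha$ vanishes either nowhere or identically. The zero set of $h$ is then both open and closed in that interval, so $h$ keeps its sign there.

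By Lemma 1, channel $i$ needs at most $1+\sum_\alpha z(\psi_\alpha,J')$ cuts in $J'$. Summing over $J'$ gives at most $I_{j-1}+2^{k_j-1}Z_{j-1}$ cuts. Making these cuts for all $k_j$ channels defines $\mathcal P_j$ and proves (5).

*Proof of (6).* Fix a label $\sigma$ of $\mathcal P_j$ and an affine function $\psi$. Let $a$ be the coefficient of $p_j$ in its own equation under $\sigma$. On intervals with this label, $\dot\psi-a\psi$ is an affine function $\tilde\psi$ of $p_1,\dots,p_{j-1}$, and it is the same function on all of them. Rolle's theorem for $e^{-at}\psi$ gives

$$
z(\psi,J)\le1+z(\tilde\psi,J).
$$

The function $\tilde\psi$ is analytic on each parent interval $J'$. Hence the numbers $z(\tilde\psi,J)$ for $J\subset J'$ add up to at most $z(\tilde\psi,J')$. Each parent label has $2^{k_j}$ extensions, so summing over $\sigma$ proves (6).

*Solving the recursion.* Suppose that $I_j\le X$ and $Z_j\le3X$, as holds for $j=0$ and $X=1$. Let the next $l$ levels have no channels, and let the one after them have $\kappa\ge1$ channels. After the empty levels, $I\le X$ and $Z\le(l+3)X$. After the nonempty level,

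$$
I\le\big[1+\kappa+\kappa2^{\kappa-1}(l+3)\big]X\le4^{\kappa-1}(l+5)X=:X',
$$

$$
Z\le X'+2^\kappa(l+3)X\le3X' .
$$

The argument can therefore be repeated. Let $j_1\le\dots\le j_k\le n$ be the levels of the channels, and put $j_0=0$. We obtain

$$
N\le I_n\le\prod_{i=1}^k(j_i-j_{i-1}+4)\le(n/k+4)^k ,
$$

by the inequality of arithmetic and geometric means. ∎

### 2.2 Lower Bound

**Theorem 3.** *Let $m\ge1$, $c\ge0$, $k=m+c$, $n>4k$ and $T>0$. There is an acyclic problem (1) of these dimensions, satisfying (2), in which the gradient of one control channel changes sign at least*

$$
\Big(\frac nk-4\Big)^k
$$

*times. Moreover, $r=0$, $\delta=0$, and every closed-loop matrix $A+BD_uE+HD_vG$ with diagonal $|D_u|,|D_v|\le I$ is Hurwitz with nonpositive column sums.*

**Remark 2.** By Theorem 2, a single actuator in an undisturbed acyclic network needs at most $n+4$ intervals. With $c$ disturbance channels, it can be forced to switch on the order of $n^{c+1}$ times.

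**Remark 3.** For $n=6k$, the acyclic worst case lies between $2^k$ and $10^k$. It is thus exponential in the size of the network, even when $c=0$.

The proof uses two lemmas. The first turns a cascade of rectifiers into an LR problem. For a gradient $g_i=\rho_i+b_i^\top p$, define

$$
\hat g_i=|\rho_i|+|b_i|^\top p\mp|g_i| ,
$$

with the minus sign for a control channel and the plus sign for a disturbance channel.

**Lemma 4.** *Consider a system*

$$
\dot p_j=s^0_j+\sum_{l\le j}a_{jl}p_l+\sum_{i=1}^k\theta_{ji}\hat g_i,\qquad p(0)=0,
$$

*with $s^0_j\ge0$, $\theta_{ji}\ge0$, and $a_{jl}\ge0$ for $l<j$. Suppose that each channel $i$ has $\theta_{ji}>0$ for some $j$, and that $g_i$ depends only on $p_1,\dots,p_{j-1}$ whenever $\theta_{ji}>0$. Then the system is the HJI equation of an acyclic problem satisfying (2).*

*Proof.* List the control channels first. Take the $b_i$ as the columns of $[B\ H]$, the $\rho_i$ as the entries of $(r,-\delta)$, and $[E^\top\ G^\top]=(\theta_{ji})$. Put

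$$
A=(a_{jl})^\top+|B|E+|H|G,\qquad s=s^0+E^\top|r|+G^\top|\delta| .
$$

Then (3) is the given system, $A$ is upper triangular, and (2) holds. ∎

The second lemma shows that a fast chain of $d\ge4$ lags responds to each corner of its input with $d-3$ zeros. A *corner* of a Lipschitz function $f$ on $[0,T]$ is an interior point where $\dot f$ has two different one-sided limits. Consider

$$
\dot y_1=\lambda(f-y_1),\qquad\dot y_l=\lambda(y_{l-1}-y_l)\quad(2\le l\le d),\qquad y(0)=0.\tag{7}
$$

Its solution is

$$
y_l(t)=\int_0^{\lambda t}\frac{\theta^{l-1}e^{-\theta}}{(l-1)!}\,f(t-\theta/\lambda)\,d\theta .
$$

Let

$$
h(\theta)=\epsilon\,\theta^2e^{-\theta}\prod_{l=1}^{d-3}(\theta-l).
$$

Since $e^\theta h''(\theta)$ is a polynomial of degree $d-1$, there is $b\in\mathbb R^d$, independent of $\lambda$ and $f$, such that

$$
g(t):=b^\top y(t)=\int_0^{\lambda t}h''(\theta)f(t-\theta/\lambda)\,d\theta .\tag{8}
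$$

Fix $\epsilon>0$ so small that $\sum_l|b_l|\le1/2$.

**Lemma 5.** *If $f$ has at least $M$ corners, then $g$ has at least $(d-3)M$ simple zeros in $(0,T)$ for all large $\lambda$. If $f\equiv1$, then $g$ has at least $d-3$ such zeros for all large $\lambda$.*

*Proof.* Integrating (8) by parts, using $h'(0)=0$, gives

$$
\lambda g(t)=\lambda h'(\lambda t)f(0)+\int_0^{\lambda t}h'(\theta)\dot f(t-\theta/\lambda)\,d\theta .
$$

Differentiating (8) gives

$$
\dot g(t)=\lambda h''(\lambda t)f(0)+\int_0^{\lambda t}h''(\theta)\dot f(t-\theta/\lambda)\,d\theta .
$$

Let $t_0$ be a corner with one-sided slopes $f'_\pm$, and put $t=t_0+\xi/\lambda$ with $0\le\xi\le d$. As $\lambda\to\infty$, the boundary terms vanish. The bounded factor $\dot f(t-\theta/\lambda)$ tends to $f'_+$ for $\theta<\xi$ and to $f'_-$ for $\theta>\xi$, uniformly for bounded $\theta$.

Both kernels are integrable, and $h$ and $h'$ vanish at $0$ and at $\infty$. Hence

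$$
\lambda g(t_0+\xi/\lambda)\longrightarrow(f'_+-f'_-)\,h(\xi)\qquad\text{in }C^1[0,d].
$$

The simple zeros $\xi=1,\dots,d-3$ of $h$ therefore persist. For large $\lambda$, the windows $[t_0,t_0+d/\lambda]$ of the $M$ corners are disjoint and lie in $(0,T)$.

If $f\equiv1$, then $g(t)=h'(\lambda t)$. By Rolle's theorem, $h'$ vanishes in each of the $d-2$ intervals $(0,1),\dots,(d-3,\infty)$. These zeros are simple, because $e^\theta h'(\theta)/\theta$ is a polynomial of degree $d-2$. ∎

*Proof of Theorem 3.* Let $d=\lceil n/k\rceil-1$. Then $d\ge4$ and $kd+1\le n$. Connect $k$ chains (7) in series, and let $g_i$ be the output (8) of chain $i$. The first chain has input $1$, and chain $i+1$ has input $\hat g_i$. Add a state with $\dot p=\hat g_k-p$, and fill up to dimension $n$ with states $\dot p=-p$.

Assign channel $k$ and any $m-1$ others to the control, and the rest to the disturbance. By Lemma 4, this is an acyclic problem satisfying (2), with $r=0$ and $\delta=0$. The closed-loop matrices are triangular with negative diagonal. Their column sums are nonpositive because $\sum_l|b_l|\le1/2$.

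All states are continuously differentiable, so each simple zero of $g_i$ in $(0,T)$ is a corner of $\hat g_i$. Later chains do not affect earlier ones. We may therefore choose the rates $\lambda$ one after another by Lemma 5. Then $g_k$ has at least $(d-3)^k\ge(n/k-4)^k$ simple zeros in $(0,T)$. ∎

## 3. The Case of Networks with Cycles

With cycles, no bound can be independent of the horizon.

**Example 1.** The system

$$
\dot p_1=1+p_3-p_1,\quad\dot p_2=p_1-p_2,\quad\dot p_3=p_2-p_3,\quad\dot p_4=p_1+2p_2+p_3-|g|,
$$

with $g=p_1-2p_2+p_3$, has the form (3) with $k=1$ and satisfies (2). Its gradient is

$$
g(t)=\tfrac2{\sqrt3}\,e^{-3t/2}\sin(\sqrt3\,t/2),
$$

so $N$ grows linearly in $T$.

### 3.1 Upper Bound

There is now no fixed order in which the channels can be resolved. Instead we bound the rotation of the whole gradient vector, and let the order depend on the interval. Positivity plays no role in this argument, so we state the result in general.

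**Theorem 6.** *Let $k\ge1$ and $L,T>0$, and let $g_1,\dots,g_k$ be affine functions on $\mathbb R^n$. Suppose that $f:\mathbb R^n\to\mathbb R^n$ is $L$-Lipschitz, and affine on each set $\{p:\sigma_ig_i(p)\ge0\text{ for all }i\}$ with $\sigma\in\{\pm1\}^k$. Then, for every solution of $\dot p=f(p)$, the interval $[0,T]$ splits into at most*

$$
\lceil20kLT\rceil\,(3n)^k\tag{9}
$$

*intervals on each of which every $g_i(p(t))$ keeps its sign.*

*In particular, (9) bounds $N$ for problem (1) whenever $L\ge\big\||A|+|B|E+|H|G\big\|$.*

**Remark 4.** The bound does not depend on the cost vectors $s$, $r$, $\delta$, or on the angles between the switching hyperplanes. Singular arcs and simultaneous switches are allowed.

**Remark 5.** The optimality equations of finite continuous-time Markov decision processes and turn-based games [6, 7] have this form. There is one function $g_i$ for each pair of actions available in the same state. Hence (9) makes the finiteness theorems of [6, 7] quantitative.

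The main step is the next lemma, which resolves one channel at the cost of a factor $3n$.

**Lemma 7.** *Let $J$ be a compact interval of length at most $1/(20kL)$. Let $p:J\to\mathbb R^n$ be absolutely continuous and satisfy*

$$
\dot p=A_0p+a+W(t)g,\qquad g=Cp+\rho\in\mathbb R^q,
$$

*where $\|A_0\|\le L$, $W$ is measurable, and $\|C\|\,\|W(t)\|\le2kL$. Then $J$ splits into at most $3n$ intervals on each of which at least one entry of $g$ keeps its sign.*

*Proof.* Write $J=[0,\ell]$ and $K=5kL$, so that $K\ell\le1/4$.

*Step 1: Hessenberg form.* Let $\lambda_1,\dots,\lambda_n\in\mathbb C$ be the eigenvalues of $A_0$. Define

$$
C_0=C,\quad C_{j+1}=\frac{C_j(A_0-\lambda_{j+1}I)}{2L},\qquad
\rho^0=\rho,\quad\rho^{j+1}=\frac{C_ja-\lambda_{j+1}\rho^j}{2L},
$$

and put $z_j=C_jp+\rho^j\in\mathbb C^q$. Then $\|C_j\|\le\|C\|$, and $C_n=0$ by the Cayley–Hamilton theorem. Thus $z_0=g$, $\dot z_n=0$, and

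$$
\dot z_j=\lambda_{j+1}z_j+2Lz_{j+1}+C_jW(t)z_0\qquad(0\le j<n).
$$

Write this as $\dot z=\mathcal M(t)z$. The superdiagonal blocks of $\mathcal M$ equal $2LI$, and all blocks above them vanish. For block matrices we use the norm induced by $\max_j\|z_j\|$. In this norm, $\|\mathcal M\|\le3L+2kL\le K$.

*Step 2: Bidiagonal form.* Let $\dot\Phi=\mathcal M\Phi$ with $\Phi(0)=I$. On $J$ we have $\|\Phi-I\|\le e^{1/4}-1<1/2$. All leading principal block submatrices of $\Phi$ are therefore invertible.

Consequently $\Phi=\mathcal L\,\mathcal U$, where $\mathcal L$ is block lower triangular with identity diagonal blocks and $\mathcal U$ is block upper triangular. Both factors are Lipschitz in $t$.

Split these matrices into $2\times2$ form after block $j$. Then $\mathcal L_{21}\mathcal L_{11}^{-1}=\Phi_{21}\Phi_{11}^{-1}$ has norm at most $1$, and its last block column equals that of $\mathcal L_{21}$. Hence the subdiagonal block $S_j$ of $\mathcal L$, in position $(j+1,j)$, satisfies $\|S_j\|\le1$. For the split after block $n-1$ we have $\Phi_{21}=0$, and so $\mathcal L_{21}=0$.

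Put $y=\mathcal L^{-1}z=\mathcal Uz(0)$. Then $y_0=g$, the block $y_n=z_n$ is constant, and $\dot y=\mathcal Qy$ with

$$
\mathcal Q=\dot{\mathcal U}\,\mathcal U^{-1}=\mathcal L^{-1}\mathcal M\mathcal L-\mathcal L^{-1}\dot{\mathcal L}.
$$

The first expression is block upper triangular. The second has superdiagonal blocks $2LI$ and vanishes above them. Reading the diagonal from the second expression, with $S_{-1}=0$, gives

$$
\dot y_j=Q_j(t)y_j+2Ly_{j+1},\qquad Q_j=\mathcal M_{jj}+2L(S_j-S_{j-1})\qquad(0\le j<n).
$$

In particular, $\|Q_j\|\le K+4L\le2K$.

*Step 3: Rotation.* Regard $\mathbb C^q$ as a real Euclidean space and apply Lemma 10 of the Appendix. For any instants $t_0\le\dots\le t_M$ at which $g\ne0$,

$$
\sum_{l=1}^M\angle\big(g(t_{l-1}),g(t_l)\big)\le n(\pi+4K\ell)\le n(\pi+1)<\frac{3\pi n}2 .
$$

Let $V(t)$ be the supremum of these sums over instants in $[0,t]$, the empty sum being zero. Since $V$ is nondecreasing, the level sets of $\lfloor2V/\pi\rfloor$ are intervals. There are at most $3n$ of them.

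Suppose that on one of them every entry of $g$ takes both strict signs. Choose finitely many instants that witness this. By Lemma 11, their angle sum is at least $\pi/2$. So $V$ increases by at least $\pi/2$ between the first and the last of them, which is impossible within a level set.

Hence some entry keeps its sign on each level set, and by continuity on its closure. ∎

*Proof of Theorem 6.* Discard constant $g_i$, keep one function for each distinct hyperplane, and normalize its gradient to unit length. Split $[0,T]$ into $\lceil20kLT\rceil$ intervals of length at most $1/(20kL)$.

We refine these intervals recursively. Each interval $J$ carries a set $S$ of unresolved indices and a polyhedron

$$
P=\{p:\sigma_ig_i(p)\ge0\text{ for }i\notin S\}
$$

that has nonempty interior and contains $p(J)$. Initially $S$ contains all indices and $P=\mathbb R^n$.

Choose a point $p^0$ in the interior of $P$ and on none of the hyperplanes. Let $A_0p+a$ be the affine piece of $f$ at $p^0$, so that $\|A_0\|\le L$.

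For a dense set of points $p\in P$, the segment from $p^0$ to $p$ crosses only hyperplanes with indices in $S$, one at a time and each at most once. Across hyperplane $i$, continuity forces the affine piece to change by $e\,g_i$ for some vector $e$, and $\|e\|\le2L$. Adding these changes and passing to the closure gives

$$
\|f(p)-A_0p-a\|\le2L\sum_{i\in S}|g_i(p)|\le2L\sqrt k\,\|g_S(p)\|\qquad(p\in P).
$$

Here $g_S=(g_i)_{i\in S}=Cp+\rho$, with $\|C\|\le\sqrt k$. Along the solution, set

$$
W=\frac{(f(p)-A_0p-a)\,g_S^\top}{\|g_S\|^2},
$$

and $W=0$ where $g_S=0$. Lemma 7 now splits $J$ into at most $3n$ intervals. On each of them, $\sigma_ig_i\ge0$ for some $i\in S$ and some sign $\sigma_i$.

On such an interval, remove $i$ from $S$ and add this inequality to $P$. If the interior of $P$ would become empty, then $-\sigma_ig_i\ge0$ on all of $P$, and we add that inequality instead. After at most $k$ rounds $S$ is empty, which proves (9).

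Finally, the right-hand side $f$ of (3) satisfies

$$
|f(p)-f(p')|\le(|A|+|B|E+|H|G)^\top|p-p'| ,
$$

which gives the last assertion. ∎

### 3.2 Lower Bound

The networks of Theorem 3 have widely separated rates, so they do not test (9) when $LT$ is bounded. The next result covers that case.

**Theorem 8.** *Fix $m\ge1$ and $c\ge0$, and let $k=m+c$. There is $\gamma_k>0$ with the following property. For all sufficiently large $n$ and all $L,T>0$, some acyclic problem (1) with $n$ states satisfies (2) and $\big\||A|+|B|E+|H|G\big\|\le L$, and has a control gradient that changes sign at least*

$$
\gamma_k\,\frac{n^k}{(\log n)^{k(k-1)}}
$$

*times in $[0,T]$.*

**Remark 6.** The construction imitates a radio frequency multiplier, which rectifies a cosine and filters out one harmonic. Here the filter consists of integrators only. Signed signals are represented as differences of nonnegative ones, a standard device; see [8] for a related simulation of linear systems by Markov decision processes.

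*Proof.* We first work on $[0,\pi]$ with the supremum norm. Let $\nu\ge2$ be an integer, and put

$$
\omega_j=(2\nu)^j,\qquad D_j=20\nu\,\lceil\Gamma\log_2\nu\rceil^{\,k-j}\qquad(1\le j\le k).
$$

The constant $\Gamma\ge1$ is chosen below and depends only on $k$. We construct functions $g_j$ with

$$
\|g_j-\cos\omega_jt\|_\infty\le2^{-D_j}.\tag{10}
$$

Then $g_k$ changes sign at least $(2\nu)^k$ times.

*The signals.* Let $g_1$ be the Taylor polynomial of $\cos2\nu t$ through degree $2D_1-1$. Its error is at most

$$
\frac{(2\pi\nu)^{2D_1}}{(2D_1)!}\le\Big(\frac{e\pi\nu}{D_1}\Big)^{2D_1}\le2^{-D_1}.
$$

Given $g_j$ with $j<k$, write $\omega=\omega_j$ and $D=D_{j+1}$. Recall that

$$
|\cos\omega t|=\frac2\pi+\sum_{l\ge1}a_l\cos2l\omega t,\qquad|a_l|=\frac4{\pi(4l^2-1)},\qquad\sum_{l\ge1}|a_l|<1 .
$$

Define the polynomial

$$
R(X)=\frac{(\nu^2X)^D}{a_\nu}\prod_{1\le l\le2\nu,\ l\ne\nu}\frac{1-l^2X}{1-l^2/\nu^2}.
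$$

It satisfies $R(0)=0$ and $\deg R\le2D$. The denominators in the product multiply, in absolute value, to

$$
\frac{\nu!\,(3\nu)!}{2\nu^{4\nu}}\ge\frac12\Big(\frac{27}{e^4}\Big)^\nu\ge\frac{3^{-\nu}}2 .
$$

By construction, $a_\nu R(\nu^{-2})=1$, and $R(l^{-2})=0$ for the other $l\le2\nu$. For $l>2\nu$,

$$
|R(l^{-2})|\le2\pi\nu^23^\nu4^{-D}\le2^{-D-1}.
$$

Let $\mathcal I$ denote integration from $0$, and put $\mathcal V=-4\omega^2\mathcal I^2$. Since $\mathcal V\cos2l\omega t=l^{-2}(\cos2l\omega t-1)$, uniform convergence gives

$$
R(\mathcal V)|\cos\omega t|=\varpi(t)+\sum_{l\ge1}a_lR(l^{-2})\cos2l\omega t
$$

for a polynomial $\varpi$ of degree at most $4D$. The series is within $2^{-D-1}$ of $\cos\omega_{j+1}t$. Define

$$
g_{j+1}=R(\mathcal V)|g_j|-\varpi .
$$

From $\|\mathcal V\|\le2\pi^2\omega^2$ we obtain

$$
\|R(\mathcal V)\|\le2\pi\nu^23^\nu\big(1+2\pi^2(2\nu)^{2k}\big)^{2D}\le\nu^{\Gamma_0D},
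$$

where $\Gamma_0$ depends only on $k$. With $\Gamma=\Gamma_0+2$, the error inherited from $g_j$ is at most

$$
\nu^{\Gamma_0D}2^{-D_j}\le\nu^{-2D}\le2^{-D-1}.
$$

This proves (10) for $j+1$.

*The network.* A chain of $4D_1$ integrators with input $1$ generates all the nonconstant monomials needed. Constant terms are supplied by the $\rho_j$.

For each $j<k$, add two chains of $4D_{j+1}$ integrators, with inputs $\hat g_j$ and $|\rho_j|+|b_j|^\top p$. The differences of their states are $\mp\mathcal I^l|g_j|$ for $1\le l\le4D_{j+1}$. Since $R(0)=0$, the function $g_{j+1}$ is affine in the states built so far.

Finally, add one integrator with input $\hat g_k$. Assign channel $k$ and any $m-1$ others to the control, and the rest to the disturbance. Lemma 4 applies.

The number of states is at most a constant, depending on $k$, times $\nu(\log\nu)^{k-1}$. For large $n$ we can therefore take $\nu$ of order $n/(\log n)^{k-1}$ and fill up with idle states.

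Rescale time to turn $[0,\pi]$ into $[0,T]$. Then replace each state $p_j$ by $\epsilon^jp_j$ with $\epsilon>0$. This preserves the gradients and the form required by Lemma 4. The matrices $A$, $|B|E$ and $|H|G$ are strictly triangular, so they tend to zero with $\epsilon$. The bound by $L$ thus holds for small $\epsilon$. ∎

## 4. Example: Water-flow Network

The constructions above use gradients that compare many nodes. In the river model of [1], each gradient compares two neighbouring sections. We show that, with uniform dissipation, this leads to a much smaller count.

Number the sections from downstream to upstream, and let

$$
\dot x_i=-\alpha x_i+q_i-q_{i-1},\qquad q_i=\beta_ix_{i+1}-u_i+v_i\quad(1\le i<n),\qquad q_0=q_n=0 .\tag{11}
$$

The dam $u_i$ holds water back and the leak $v_i$ releases it. They are subject to

$$
|u_i|\le\zeta_ix_{i+1},\qquad|v_i|\le\eta_ix_{i+1},\qquad\zeta_i+\eta_i\le\beta_i .\tag{12}
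$$

The dissipation rate $\alpha$ is common to all sections, as in [1]. Unlike there, each leak is bounded by the upstream volume, so that the Metzler condition in (2) holds.

**Proposition 9.** *Consider (11)–(12) with any horizon and any cost satisfying (2). Then dam $i$ and leak $i$ each need at most $i$ switches. In particular, $N\le1+n(n-1)$.*

*Proof.* Let $\Delta_i=p_{i+1}-p_i$. The gradients are $\Delta_i+r_i$ and $-(\Delta_i+\delta_i)$. Put $\phi_0=0$ and

$$
\phi_i(\Delta)=\beta_i\Delta+\zeta_i|\Delta+r_i|-\eta_i|\Delta+\delta_i| .
$$

Each $\phi_i$ is Lipschitz, and it is nondecreasing by (12). Equation (3) gives

$$
\dot\Delta_i=s_{i+1}-s_i-\alpha\Delta_i-\phi_i(\Delta_i)+\phi_{i-1}(\Delta_{i-1}).
$$

Almost everywhere, $\frac d{dt}\phi_i(\Delta_i)=a_i(t)\dot\Delta_i$ with $a_i\ge0$ bounded and measurable. Hence

$$
\ddot\Delta_i=-(\alpha+a_i)\dot\Delta_i+a_{i-1}\dot\Delta_{i-1},
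$$

where the last term is absent for $i=1$. So $\dot\Delta_1$ keeps its sign on $[0,T]$. By Lemma 1 and induction, $i-1$ cuts suffice for $\dot\Delta_i$. One more application of Lemma 1 shows that $i$ cuts suffice for $\Delta_i$ plus any constant. ∎

## 5. Conclusions

The number of switches of the finite-horizon minimax LR is governed by the number of channels, with disturbances counting as much as controls. For acyclic networks with $n>4k$, the worst-case number of intervals lies between $(n/k-4)^k$ and $(n/k+4)^k$. For arbitrary networks it is at most $\lceil20kLT\rceil(3n)^k$. Neither the exponent of $n$ nor the linear growth in $T$ can be lowered.

Two gaps remain. We do not know whether $(3n)^k$ can be replaced by $(C+Cn/k)^k$, for an absolute constant $C$, in the presence of cycles. We also do not know whether the logarithms in Theorem 8 are necessary. The lower bounds concern exact optimality, and nearly optimal policies may switch far less often, as in [9].

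## Appendix

This Appendix collects two facts about curves on spheres. The first adapts the Rolle theorem of Khovanskii and Yakovenko [14], and its proof follows their idea of tracking the angle between a curve and its velocity.

**Lemma 10.** *Let $y_0,\dots,y_n$ be Lipschitz curves on $[0,\ell]$ in a real Euclidean space. Suppose that $y_n$ is constant and that*

$$
\dot y_j=Q_j(t)y_j+\Lambda y_{j+1}\qquad(0\le j<n),
$$

*with $\Lambda>0$ and $Q_j$ bounded and measurable. If $y_0\ne0$ at the instants $t_0\le\dots\le t_M$, then*

$$
\sum_{l=1}^M\angle\big(y_0(t_{l-1}),y_0(t_l)\big)\le\sum_{j=0}^{n-1}\Big(\pi+2\int_0^\ell\|Q_j\|\,dt\Big).
$$

*Proof.* Assume first that no $y_j$ vanishes. Put

$$
\xi_j=\frac{y_j}{\|y_j\|},\qquad\varphi_j=\angle(\xi_j,\xi_{j+1}),\qquad\kappa_j=\Lambda\frac{\|y_{j+1}\|}{\|y_j\|}.
$$

Then

$$
\dot\xi_j=\kappa_j(\xi_{j+1}-\xi_j\cos\varphi_j)+e_j,\qquad\|e_j\|\le\|Q_j\| .
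$$

The first term moves $\xi_j$ towards $\xi_{j+1}$ along a great circle, at speed $\kappa_j\sin\varphi_j$. Almost everywhere on $\{0<\varphi_j<\pi\}$, it follows that

$$
\dot\varphi_j\le-\kappa_j\sin\varphi_j+\|Q_j\|+\|\dot\xi_{j+1}\| .
$$

The same inequality holds almost everywhere on the remaining set, because $\varphi_j$ is Lipschitz and $\dot\varphi_j=\sin\varphi_j=0$ almost everywhere there. Hence

$$
\|\dot\xi_j\|\le\kappa_j\sin\varphi_j+\|Q_j\|\le\|\dot\xi_{j+1}\|-\dot\varphi_j+2\|Q_j\| .
$$

Integrate and sum over $j$, using $\dot\xi_n=0$ and $0\le\varphi_j\le\pi$. This gives the stated bound for the length of $\xi_0$, and the angle sum is at most that length.

In general, append to $y_j$ the positive coordinate $\epsilon(1+\Lambda t)^{n-j}/(n-j)!$, and extend $Q_j$ by zero. The hypotheses still hold and no curve vanishes. Apply the first part and let $\epsilon\to0$. ∎

**Lemma 11.** *Let $\xi_0,\dots,\xi_M$ be nonzero vectors in $\mathbb R^q$ among which every coordinate takes both strict signs. Then $\sum_{l=1}^M\angle(\xi_{l-1},\xi_l)\ge\pi/2$.*

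*Proof.* If one of the angles is $\pi$, there is nothing to prove. Otherwise, join the normalized vectors by shortest arcs. Every coordinate vanishes somewhere on the resulting spherical path.

For each coordinate whose two endpoint values have a positive product, reverse its sign after one of its zeros. The new path is continuous and has the same length. Its endpoints have nonpositive inner product, so its length is at least $\pi/2$. ∎
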